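# The Hardest Basis for Low-rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many random expansion coefficients determine a generic $n\times n$ matrix of rank $r$ when an adversary chooses the basis. No orthogonality, conditioning, coherence or correlation condition is imposed. We prove that $r(2n-r)+c\,n\log n$ coefficients suffice with high probability, for every basis and every rank, if $c>c_*=1.2550\ldots$, and that this is false if $c<c_*$. We also show that entry sampling is the hardest case at low rank. For $r\le 2\log n$, the standard basis minimizes the probability of local identifiability up to $o(1)$, at every sample size. When the column space is known, it is an exact minimizer for all $n$, $r$ and sample sizes. The proofs rest on one deterministic inequality for the dual basis, which couples the completion problems of consecutive ranks.

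## 1 Introduction

In many applications a low-rank matrix is observed through a few of its coefficients in a basis that the user does not control. Recommender systems reveal entries [2], quantum tomography reveals coefficients in another orthonormal basis [5], and distance data are coefficients in a non-orthogonal basis. Tasissa and Lai [16] treat a general basis $W=\{w_\alpha\}_{\alpha=1}^L$ of a matrix space $\mathbb S$. They show that nuclear norm minimization succeeds with $O(nr\nu\log^2 n)$ random coefficients, where $\nu$ is a coherence parameter, provided that $W$ satisfies a correlation condition and its inverse Gram matrix is suitably bounded.

We remove all conditions on the basis and ask whether the data still determine the matrix. Given $M$ of rank $r$ and a uniformly random set $\Omega$ of $m$ indices, consider the problem

$$\text{find } X\in\mathbb S\quad\text{subject to}\quad \operatorname{rank}X\le r,\qquad \langle X,w_\alpha\rangle=\langle M,w_\alpha\rangle\quad(\alpha\in\Omega).\tag{1}$$

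Unless stated otherwise, $\mathbb S=\mathbb R^{n\times n}$, $1\le r<n$, and $M=UV^T$ is *generic*. This means that the pair of $n\times r$ factors avoids a proper algebraic set depending only on $W$ and $r$. Gaussian factors do so almost surely.

At least $d_r=r(2n-r)$ coefficients are necessary, and $d_r+1$ suffice for a generic basis [8]. We study the opposite extreme through two questions.

1. How many coefficients beyond $d_r$ can an unfavorable basis require?
2. Which basis is the least favorable?

Three settings in which these questions arise are the following.

**Euclidean distance geometry.** The squared distances between $n$ points of $\mathbb R^r$ are the coefficients of their centered Gram matrix in a non-orthogonal basis. Uniqueness in (1) implies that the graph of observed pairs is globally rigid.

**Quadratic measurements.** If the matrices $a_\alpha a_\alpha^T$ form a basis of the symmetric matrices, the intensities $\langle x,a_\alpha\rangle^2$ are the coefficients of $xx^T$. Nearly parallel vectors $a_\alpha$ make this basis arbitrarily ill-conditioned.

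**Known column space.** If the column space of $M$ is supplied as side information, (1) becomes a linear system. For entry sampling it splits into one system per column. For a general basis it does not split.

**Challenges.** Guarantees for general bases [5, 16] use concentration of a sampling operator on the tangent space at $M$, so they depend on lengths and angles. The same is true of the closest identifiability result, due to Király and Theran [8]. Their bound is proportional to a coherence of the coordinate system and is of order $nr\log n$ even when that coherence is minimal. For entry sampling, order $nr\log n$ times the coherence is now known to suffice for nuclear norm minimization as well [17].

Sharper counts are available for particular bases. Generic completability from entries is governed by a matroid [9], and $O(r+\log n)$ entries per column suffice for sufficiently wide matrices [15]. Hamaguchi and Tanigawa [6] obtain $(1+o(1))n\log n$ entries for tensors of fixed rank. For distances, the threshold was found in fixed dimension in [12] and for edge densities $o(n^{-1/2})$ in [13], and it is known up to a constant factor at higher densities [11]. These proofs use degrees, cliques or expansion in the graph of observations. An arbitrary basis has no such graph.

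**Contributions.**

1. Over all bases and ranks, the worst oversampling is $(c_*+o(1))\,n\log n$ (Theorem 1). The upper bound is explicit and non-asymptotic. In particular, all bases have the same threshold $(1+o(1))d_r$ once $r\gg\log n$. The upper bound extends to symmetric matrices (Theorem 5).
2. The standard basis is the hardest basis, exactly when the column space is known (Theorem 2), and up to $o(1)$ in probability for local identifiability when $r\le2\log n$ (Theorem 3).

These results concern identifiability from exact data. They make no claim about efficient algorithms or stability under noise.

**Outline.** Section 2 defines the deficiencies that replace row and column degrees. Section 3 states and proves the results, and Section 4 concludes. Three elementary lemmas are in Appendix A.

**Notation.** Logarithms are natural. Table 1 lists the remaining conventions.

| Symbol | Meaning | Symbol | Meaning |
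|---|---|---|---|
| $u\otimes v$ | $uv^T$ | $x_+$ | $\max(x,0)$ |
| $\langle X,Y\rangle$ | $\operatorname{Tr}(X^TY)$ | $\mathrm{Poi}(t)$ | Poisson variable of mean $t$ |
| $E$ | standard basis $\{e_i\otimes e_j\}$ | $\pi_W(r,m)$ | probability that $M$ is an isolated solution of (1) |
| $\lambda=1.5936\ldots$ | positive root of $\lambda=2(1-e^{-\lambda})$ | $c_*=1.2550\ldots$ | $2/\lambda$ |

*Table 1: Notation.*

## 2 Identifiability in an Arbitrary Basis

### 2.1 Dual basis and deficiencies

As in [16], let $\{z_\alpha\}$ be the dual basis, so that $X=\sum_\alpha\langle X,w_\alpha\rangle z_\alpha$. The matrices invisible to the sample form the space
$$K_\Omega=\operatorname{span}\{z_\alpha:\alpha\notin\Omega\}.$$

Given two bases $u_1,\dots,u_n$ and $v_1,\dots,v_n$ of $\mathbb R^n$, let $U_a=\operatorname{span}(u_1,\dots,u_a)$ and $V_b=\operatorname{span}(v_1,\dots,v_b)$. Put
$$T_{a,b}=U_a\otimes\mathbb R^n+\mathbb R^n\otimes V_b,\qquad\text{so that}\qquad \mathbb S/T_{a,b}=(\mathbb R^n/U_a)\otimes(\mathbb R^n/V_b).$$
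Then $T_j=T_{j,j}$ is the tangent space to the rank $j$ matrices at $\sum_{i\le j}u_i\otimes v_i$. Its dimension is $d_j$.

**Definition 1.** The *deficiency* $k_{a,b}(\Omega)$ is the minimum of $\dim(K_\Omega\cap T_{a,b})$ over all pairs of bases. The *active set* is
$$C_{a,b}(\Omega)=\{\alpha\notin\Omega:\ k_{a,b}(\Omega\cup\{\alpha\})<k_{a,b}(\Omega)\}.$$
We write $p_{a,b}=|C_{a,b}|/(L-|\Omega|)$, with $p_{a,b}=0$ if $|\Omega|=L$. We abbreviate $k_j=k_{j,j}$ and $p_j=p_{j,j}$.

Fix a pair of bases with the following two properties.

- **(G1)** The minimum in Definition 1 is attained for all $\Omega,a,b$.
- **(G2)** For all $\Omega$ and $j$, if $K_\Omega+T_{j-1}\ne\mathbb S$, then $u_j\otimes v_j\notin K_\Omega+T_{j-1}$.

Property (G1) holds on a nonempty Zariski open set. Property (G2) holds almost everywhere, since a proper subspace of $\mathbb S$ contains $u\otimes v$ only for a null set of pairs $(u,v)$.

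**Lemma 1 (Properties and an example).**

(a) Near a generic $M$, the solutions of (1) form a manifold of dimension $k_r(\Omega)$. Hence $\pi_W(r,m)=\Pr(k_r=0)$.

(b) Adding an index to $\Omega$ lowers each deficiency by $0$ or $1$. The sets $C_{a,b}$ increase with $a$ and $b$. For every pair of bases satisfying (G1),
$$K_\Omega\cap T_{a,b}\subseteq\operatorname{span}\{z_\alpha:\alpha\in C_{a,b}\}.$$

(c) For $W=E$, let $\ell_i$ be the number of sampled entries in column $i$. Then, for $a\ge1$,
$$k_{a,0}=\sum_i(a-\ell_i)_+,\qquad |C_{a,0}|=k_{a,0}+(n-a)(k_{a,0}-k_{a-1,0}).$$
Moreover, $k_r>0$ if some row or column has fewer than $r$ sampled entries.

*Proof.* (a) Near $M$, the sampling map has constant rank $d_r-k_r$ on the manifold of rank $r$ matrices.

(b) Adding $\alpha$ intersects $K_\Omega\cap T_{a,b}$ with the kernel of $\langle\cdot,w_\alpha\rangle$. Under (G1), the set $C_{a,b}$ therefore consists of the indices for which this functional does not vanish on $K_\Omega\cap T_{a,b}$. All three claims follow.

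(c) Any $a$ coordinates are independent on a generic $U_a$, so column $i$ contributes $(a-\ell_i)_+$. The active cells are the unsampled cells of the columns with $\ell_i<a$, and there are $k_{a,0}-k_{a-1,0}$ such columns. Finally, $k_r\ge\max(k_{r,0},k_{0,r})$. ∎

### 2.2 Sampling model

Indices are drawn one at a time, uniformly and without replacement. The next draw lowers $k_{a,b}$ with probability $p_{a,b}$. Once all indices are drawn, the process stays constant. Sampling with replacement reduces to this model by conditioning on the number of distinct indices.

We compare processes by a majorization coupling of the kind used for balanced allocations [1].

**Lemma 2 (Comparison).** Let $x=(x_1,\dots,x_r)$ and $x'=(x'_1,\dots,x'_r)$ be integer vectors, each a function of a Markov chain, and put $x_0=x_0'=0$. Suppose the following.

- In each step, each vector decreases by one on a final segment of its coordinates, possibly empty, and is unchanged elsewhere.
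- Whenever two states at the same step satisfy $x_a=x'_a$ and $x_a-x_{a-1}\ge x'_a-x'_{a-1}$, coordinate $a$ is at least as likely to decrease in $x$ as in $x'$.

If $x\le x'$ initially, the chains can be coupled so that $x\le x'$ at all times.

*Proof.* In each chain, the events that coordinate $a$ decreases are nested in $a$. We can thus drive both chains by one uniform variable in $[0,1]$, letting a coordinate decrease exactly when this variable is below its probability of decreasing. The order could first fail only at a coordinate with $x_a=x'_a$. There $x_{a-1}\le x'_{a-1}$, so the second hypothesis prevents it. ∎

## 3 Main Results and Proofs

The first theorem answers the first question.

**Theorem 1.**

(a) Let $W$ be any basis of $\mathbb R^{n\times n}$, and let $M$ be a generic matrix of rank $r<n$. Then $M$ is the only solution of (1) with probability at least
$$1-7n\exp\left(-\frac{m-d_r}{c_*n}\right).$$
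In particular, for fixed $c>c_*$, this probability tends to one when $m\ge d_r+c\,n\log n$, uniformly in $W$ and $r$.

(b) Fix $0<c<c_*$. Let $r=\lceil c\log n/(e^\lambda-2)\rceil$ and $m=\lceil d_r+c\,n\log n\rceil$. For the standard basis, (1) has infinitely many solutions with probability tending to one.

The next two theorems address the second question.

**Theorem 2.** Let $W$ be any basis and let $U_r$ be a generic $r$-dimensional subspace. Consider the probability that $m$ random coefficients determine every matrix with columns in $U_r$. It is at least the probability that $m$ random cells of an $n\times n$ array include $r$ cells of every column. Equality holds for $W=E$.

**Theorem 3.** Put $\Lambda=2n\Pr(\mathrm{Poi}(m/n)<r)$. As $n\to\infty$, uniformly over $1\le r\le2\log n$ and all $m$,
$$\min_W\pi_W(r,m)=\pi_E(r,m)+o(1)=e^{-\Lambda}+o(1).$$
For any fixed $R$, the same holds uniformly over $r\le R\log n$ and $m\ge2nr+\frac23n\log n$.

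We illustrate the results before proving them. The last two examples use Theorem 5, the symmetric version of Theorem 1(a).

**Fixed rank.** At $m=n(\log n+(r-1)\log\log n+x)$, the smallest probability of local identifiability over all bases tends to $\exp(-2e^{-x}/(r-1)!)$. By Theorem 4(c) below, $n(\log n+r\log\log n+x_n)$ coefficients give uniqueness with high probability in every basis whenever $x_n\to\infty$.

**Euclidean distance geometry.** Centered Gram matrices are symmetric forms on a space of dimension $n-1$. Hence $rn-\binom{r+1}2+0.63\,n\log n$ random distances determine $n$ generic points of $\mathbb R^r$ up to isometry, with high probability, uniformly in $r$. This special case includes the asymptotic edge count conjectured in [10] and studied in [11, 13].

**Quadratic measurements.** For every basis $\{a_\alpha a_\alpha^T\}$, a generic $x\in\mathbb R^n$ is determined up to sign by $n+0.63\,n\log n$ random intensities, with high probability.

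All the proofs start from a deterministic statement. If the deficiency grows with the rank, then many unsampled coefficients are informative.

**Theorem 4.** The following hold for every basis and every $\Omega$.

(a) Let $0\le a,b<n$. Put $\delta=k_{a,b}-k_{a-1,b}$ and $\delta'=k_{a,b}-k_{a,b-1}$, where $\delta=0$ if $a=0$ and $\delta'=0$ if $b=0$. Then $\delta\le n-b$, $\delta'\le n-a$, and
$$|C_{a,b}|\ge k_{a,b}+(n-a)\delta+(n-b)\delta'-\delta\delta',\tag{2}$$
$$p_{a,b}\ge1-\Big(1-\frac{\delta}{n-b}\Big)\Big(1-\frac{\delta'}{n-a}\Big).\tag{3}$$

(b) Put $\Delta_j=k_j-k_{j-1}$ and $h_j=d_j-d_{j-1}=2(n-j)+1$. For $1\le j<n$, we have $0\le\Delta_j\le h_j$ and
$$p_j\ge1-(1-\Delta_j/h_j)^2.\tag{4}$$
If $\Delta_{j+1}<h_{j+1}$, then $\Delta_j\le\Delta_{j+1}$.

(c) If $k_{r+1}=0$, then a generic $M$ of rank $r$ is the only solution of (1).

**Remark.** Exposing samples one at a time and counting the informative ones is the strategy of [12, 13] for graphs. Part (a) makes this count in an arbitrary basis by differentiating a kernel vector with respect to the generic point. That device is familiar from the theory of Gauss maps and stress matrices [4]. Part (c) adapts an argument of Connelly [3]. For distances, it is Jordán's theorem that rigidity in dimension $r+1$ implies global rigidity in dimension $r$ [7].

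### 3.1 Proof of Theorem 4

*Proof of (a).* Write $K=K_\Omega$, $T=T_{a,b}$ and $K'=\operatorname{span}\{z_\alpha:\alpha\in C_{a,b}\}$. By Lemma 1(b), $K\cap T\subseteq K'\subseteq K$. Each $X\in T$ has a representation
$$X=\sum_{i\le a}u_i\otimes x_i+\sum_{i\le b}y_i\otimes v_i.\tag{5}$$
The class of $x_a$ modulo $V_b$ is a well-defined linear function of $X$, with kernel $T_{a-1,b}$. Let $B\subseteq\mathbb R^n/V_b$ be the image of $K\cap T$ under this function, with $B=0$ if $a=0$. Then $\dim B=\delta$. In the same way, the classes of $y_b$ form a subspace $A\subseteq\mathbb R^n/U_a$ of dimension $\delta'$. We claim that
$$(K'+T)/T\ \supseteq\ (\mathbb R^n/U_a)\otimes B+A\otimes(\mathbb R^n/V_b).\tag{6}$$

Suppose $a\ge1$, and take $X\in K\cap T$ and $y\in\mathbb R^n$. Replace $u_a$ by $u_a+\varepsilon y$. For small $\varepsilon$, property (G1) persists. Consider the linear map sending the tuple $(x_i,y_i)$ to the right side of (5) modulo $K$. Its rank is $\dim T-k_{a,b}$ for all small $\varepsilon$, so its kernel varies smoothly. A tuple representing $X$ therefore extends to a smooth curve of tuples in these kernels.

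Let $X(\varepsilon)$ be the corresponding curve of matrices. The space $K'$ does not depend on the pair of bases, so Lemma 1(b) gives $X(\varepsilon)\in K'$ for all small $\varepsilon$. Hence $X'(0)\in K'$. Differentiating (5) gives
$$X'(0)\equiv y\otimes x_a\pmod T.$$
This places the first summand of (6) in $(K'+T)/T$. Perturbing $v_b$ does the same for the second.

The two summands intersect in $A\otimes B$, so their sum has dimension $D=(n-a)\delta+(n-b)\delta'-\delta\delta'$. Thus $|C_{a,b}|=\dim K'\ge k_{a,b}+D$, which is (2). Also $L-|\Omega|=\dim K\le k_{a,b}+(n-a)(n-b)$. Since $D\le(n-a)(n-b)$,
$$p_{a,b}\ge\frac{k_{a,b}+D}{k_{a,b}+(n-a)(n-b)}\ge\frac{D}{(n-a)(n-b)}.$$
This is (3). ∎

*Proof of (b).* Take $a=b=j$ above. We have
$$\Delta_j=\dim\big((K+T_{j-1})\cap T_j\big)/T_{j-1}\le h_j.$$
If $K+T_{j-1}=\mathbb S$, then $K\cap T_j$ maps onto $T_j/T_{j-1}$. Hence $\delta=n-j$, and (3) gives $p_j=1$.

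Otherwise, consider the map $K\cap T_j\to B\oplus A$ given by the classes of $x_j$ and $y_j$. Its kernel is $K\cap(T_{j-1}+\mathbb R\,u_j\otimes v_j)$, which equals $K\cap T_{j-1}$ by (G2). Thus $\Delta_j\le\delta+\delta'$. By (3) and the arithmetic–geometric mean inequality,
$$1-p_j\le\Big(1-\frac{\delta+\delta'}{2(n-j)}\Big)^2\le\Big(1-\frac{\Delta_j}{h_j}\Big)^2.$$

Now suppose $\Delta_{j+1}<h_{j+1}$. Then $K+T_j\ne\mathbb S$, so the previous paragraph applies. By (6), both $u_{j+1}\otimes B$ and $A\otimes v_{j+1}$ lie in $\big((K+T_j)\cap T_{j+1}\big)/T_j$. A nonzero common element would be a multiple of $u_{j+1}\otimes v_{j+1}$, which (G2) excludes. Hence $\Delta_{j+1}\ge\delta+\delta'\ge\Delta_j$. ∎

*Proof of (c).* Regard $\Phi(U,V)=(\langle UV^T,w_\alpha\rangle)_{\alpha\in\Omega}$ as a complex polynomial map, and let $Y$ be the Zariski closure of its image. At a generic $(U,V)$, the differential of $\Phi$ maps onto the tangent space of $Y$ at $\Phi(U,V)$. At any other preimage of that point, the differential maps into the same tangent space. We may also assume that the columns of $U$ and $V$ extend to bases satisfying (G1).

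Let $X=U'V'^T$ solve (1). Comparing the differentials at $(U',V')$ and $(U,V)$ shows that $x\otimes y\in T_r+K$ for every column $x$ of $U'$ and every $y$. Since $K\cap T_{r+1}=0$,
$$x\otimes v_{r+1}\in T_{r+1}\cap(T_r+K)=T_r.$$
As $v_{r+1}\notin V_r$, this forces $x\in U_r$. Therefore $X-M\in T_r\cap K=0$. ∎

### 3.2 Proof of Theorem 1

The right side of (4) is the probability that at least one of two random bins lies in a set of density $\Delta_j/h_j$. This suggests an exponential potential, as in the analysis of two-choice allocation [14]. For the right base of the exponential, the recursion becomes linear.

**Lemma 3.** Let $q=e^{\lambda/(2n)}$. For every basis, every $0\le j<n$ and every sample size $m$,
$$\mathbb E\,q^{k_j}\le1+q^{d_j-m}.$$

*Proof.* Let $F_j(m)=\mathbb Eq^{k_j}-1$ after $m$ draws. The claim is clear if $j=0$ or $m=0$. Since $h_j\le2n$, inequality (4) and Lemma A.1 give
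$$p_j\ge\frac{1-q^{-\Delta_j}}{1-q^{-h_j}}.$$
Put $\rho_j=(1-q^{-1})/(1-q^{-h_j})\in(0,1]$. Because $q^{k_j}(1-q^{-\Delta_j})=q^{k_j}-q^{k_{j-1}}$,
$$F_j(m+1)=F_j(m)-(1-q^{-1})\,\mathbb E[q^{k_j}p_j]\le(1-\rho_j)F_j(m)+\rho_jF_{j-1}(m).$$
By induction on $m$, the right side is at most
$$q^{d_j-m}\big(1-\rho_j(1-q^{-h_j})\big)=q^{d_j-m-1}.\qquad∎$$

*Proof of Theorem 1(a).* If $r=n-1$, then $m-d_r\le1$ and the bound is vacuous. Otherwise, use Markov's inequality together with $q-1\ge1/(c_*n)$ and $d_{r+1}\le d_r+2n$. This gives
$$\Pr(k_{r+1}>0)\le\frac{q^{d_{r+1}-m}}{q-1}\le c_*e^\lambda\,n\exp\Big(-\frac{m-d_r}{c_*n}\Big).$$
Since $c_*e^\lambda<7$, Theorem 4(c) completes the proof. ∎

*Proof of Theorem 1(b).* Here $m/n=e^\lambda r+O(1)$. The equation defining $\lambda$ gives $e^\lambda-1-\lambda=(e^\lambda-2)/c_*$. With $I$ as in Lemma A.2,
$$I(m/n,r)=r(e^\lambda-1-\lambda)+O(1)=\frac c{c_*}\log n+O(1).$$
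That lemma yields $\Lambda\ge n^{1-c/c_*-o(1)}\to\infty$. Lemma A.3 then gives $\pi_E(r,m)\to0$. ∎

### 3.3 Proof of Theorem 2

The sample determines every matrix with columns in $U_r$ exactly when $k_{r,0}=0$. Let $x_a=k_{a,0}$ for $W$, and let $x'_a$ be the same quantity for $E$. By (2),
$$|C_{a,0}|\ge x_a+(n-a)(x_a-x_{a-1}).$$
By Lemma 1(c), equality holds for $E$. Both processes have the same number of unsampled indices at each step, and both start from $x_a=x'_a=an$. Lemma 2 therefore couples them so that
$$x_r\le x'_r=\sum_i(r-\ell_i)_+.$$
The right side vanishes exactly when every column has at least $r$ sampled cells. ∎

### 3.4 Proof of Theorem 3

Put $\tau=m/n$ and assume $r\le R\log n$. All estimates below are uniform in $W$, $r$ and $m$.

If $\tau\ge2r+2\log n$, then $\pi_W\to1$ by Theorem 1 and $\Lambda\to0$ by Lemma A.2.

Next let $r\le2\log n$ and $\tau\le2r+\frac23\log n$. The function $I$ is convex and homogeneous of degree one. Since $I(\frac23,0)=\frac23$ and $I(\frac{14}3,2)<0.973$, we have
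$$I\big(2r+\tfrac23\log n,\ r\big)\le0.973\log n.$$
Lemmas A.2 and A.3, with monotonicity in $m$, give $\Lambda\to\infty$ and $\pi_E\to0$.

In the remaining range, Lemma A.3 gives $\pi_E\le e^{-\Lambda}+o(1)$. It thus suffices to prove $\pi_W\ge e^{-\Lambda}-o(1)$ when
$$2r+\tfrac23\log n\le\tau\le2r+2\log n,\qquad\Lambda\le\log n.\tag{7}$$

Let draws occur at the times of a Poisson process of rate $n'=n+n^{2/3}$. Set
$$t_2=\tau-n^{-1/4},\qquad s=0.01\log n,\qquad t_1=t_2-s.$$
By Chebyshev's inequality, at most $m$ draws occur by time $t_2$ with probability $1-o(1)$. It is therefore enough to bound $\Pr(k_r(t_2)=0)$ from below.

We use an auxiliary *bin process* with at most $n$ bins. Each draw sends a ball to any given bin with probability $1/n'$, and otherwise discards it. The loads $\ell_i$ grow as independent Poisson processes of rate one. The vector $x'_a=\sum_i(a-\ell_i)_+$ satisfies the first hypothesis of Lemma 2, and its coordinate $a$ decreases with probability $(x'_a-x'_{a-1})/n'$.

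The first step bounds the mean deficiency by that of $2n$ independent bins.

**Lemma 4.** Let $f_a(t)=\mathbb E(a-\mathrm{Poi}(t))_+$. Under (7), for large $n$ and all $j\le r$,
$$\mathbb E\,k_j(t_1)\le(2+o(1))\,nf_j(t_1)+n^{-1/25}.$$

*Proof.* Let $\theta=\lambda/n$ and $F_{a,b}(t)=\mathbb Ee^{\theta k_{a,b}(t)}-1$, for $a,b\le r$ and $t\le t_1$. If $a,b\ge1$, then (3), the arithmetic–geometric mean inequality and Lemma A.1 give
$$p_{a,b}\ge\frac{1-(1-\delta/n)^2}2+\frac{1-(1-\delta'/n)^2}2\ge\frac{(1-e^{-\theta\delta})+(1-e^{-\theta\delta'})}{\lambda}.$$
For large $n$ we have $n'(1-e^{-\theta})\ge\lambda$. Consequently,
$$\dot F_{a,b}=-n'(1-e^{-\theta})\,\mathbb E[e^{\theta k_{a,b}}p_{a,b}]\le F_{a-1,b}+F_{a,b-1}-2F_{a,b}.\tag{8}$$
Both $f_a+f_b$ and $e^{\lambda(a+b-t)}$ solve the corresponding linear equation. For the first, use $\dot f_a=f_{a-1}-f_a$. For the second, use the definition of $\lambda$.

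On the boundary $b=0$, inequality (3) gives $p_{a,0}\ge(k_{a,0}-k_{a-1,0})/n$. Lemma 2, applied with $n$ initially empty bins, yields
$$1+F_{a,0}(t)\le\big(\mathbb Ee^{\theta(a-\mathrm{Poi}(t))_+}\big)^n\le\exp\big(\lambda e^{\theta r}f_a(t)\big).$$
There are two cases.

- If $f_a(t)\le1/\log n$, then $F_{a,0}\le\lambda'f_a$ for a number $\lambda'=\lambda+o(1)$ independent of $a$ and $t$.
- If $f_a(t)>1/\log n$, then $(t-a)_+=o(\log n)$, because $f_a(t)\le re^{-(t-a)^2/(2t)}$ for $t\ge a$. Hence
$$f_a(t)=a-t+\mathbb E(\mathrm{Poi}(t)-a)_+\le a-t+(t-a)_++\sqrt t=a-t+o(\log n).$$
Since $\theta r^2\to0$, we get $F_{a,0}\le\Gamma e^{\lambda(a-t)}$ for a number $1\le\Gamma=n^{o(1)}$ independent of $a$ and $t$.

The boundary $a=0$ is symmetric. Also $F_{a,b}(0)\le e^{\lambda(a+b)}$. Thus the inequality
$$F_{a,b}(t)\le\lambda'\big(f_a(t)+f_b(t)\big)+\Gamma e^{\lambda(a+b-t)}$$
holds on both boundaries and at time zero. By (8) and induction on $a+b$, it holds throughout.

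Finally, $\mathbb Ek_j\le F_{j,j}/\theta$. At time $t_1$, by (7), the second term contributes at most $n^{1-\lambda(2/3-0.01)+o(1)}\le n^{-1/25}$. ∎

The second step converts this estimate into a probability. For integers $\ell\ge0$, put
$$\psi(\ell)=\Pr(\ell+\mathrm{Poi}(s)<r),\qquad g(\ell)=-\log(1-\psi(\ell)).$$
Poisson tails are log-concave, so $g$ is convex. It vanishes for $\ell\ge r$. Hence
$$g(\ell)=\sum_{j=1}^r\gamma_j(j-\ell)_+,\qquad\gamma_j\ge0,\qquad\sum_j\gamma_j\le g(0)=O(\log n).\tag{9}$$
The last bound follows from $\Pr(\mathrm{Poi}(s)=r)\ge e^{-s}(s/r)^r$.

**Lemma 5.** Under (7),
$$\Pr(k_r(t_2)=0)\ge\exp\Big(-\sum_{j=1}^r\gamma_j\,\mathbb Ek_j(t_1)\Big)-o(1).$$

*Proof.* We have $2nf_r(t_1)\le re^{\tau-t_1}\Lambda\le n^{0.01+o(1)}$. By Lemma 4, $k_r(t_1)\le\sqrt n$ with probability $1-o(1)$. Condition on a state at time $t_1$ with this property.

Theorem 4(b) gives $\Delta_1\le\dots\le\Delta_r$. We can therefore load $\Delta_r$ bins so that exactly $\Delta_j$ of the loads $\ell_i$ are below $j$, for each $j\le r$. Then $k_j(t_1)=\sum_i(j-\ell_i)_+$.

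At all later times $\Delta_j\le\sqrt n$, so (4) gives
$$p_j\ge\frac{\Delta_j}n\Big(1-\frac{\Delta_j}{4n}\Big)\ge\frac{\Delta_j}{n'}.$$
By Lemma 2, the conditional probability that $k_r(t_2)=0$ is at least the probability that every bin reaches load $r$ within time $s$. That probability is
$$\prod_i(1-\psi(\ell_i))=\exp\Big(-\sum_j\gamma_jk_j(t_1)\Big).$$
Take expectations and apply Jensen's inequality. ∎

Let $\xi\sim\mathrm{Poi}(t_1)$. Lemmas 4 and 5, together with (9), give
$$\Pr(k_r(t_2)=0)\ge\exp\big(-(2+o(1))\,n\,\mathbb Eg(\xi)\big)-o(1).\tag{10}$$
Considering $\psi\le\frac12$ and $\psi>\frac12$ separately shows that $g\le\psi+(1+4g(0))\psi^2$. The main term satisfies
$$2n\,\mathbb E\psi(\xi)=2n\Pr(\mathrm{Poi}(t_2)<r)\le e^{\tau-t_2}\Lambda=(1+o(1))\Lambda.$$
For the other term, let $\xi',\xi''\sim\mathrm{Poi}(s)$ be independent of each other and of $\xi$, and put $x=r/t_2\le\frac12$. Then
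$$\mathbb E\psi(\xi)^2=\Pr(\xi+\xi'<r,\ \xi+\xi''<r)\le\mathbb E\,x^{\xi+(\xi'+\xi'')/2-r}=e^{-I(t_2,r)-s(1-\sqrt x)^2}.$$
By Lemma A.2, this is at most $e\,t_2\,n^{-\eta}\,\mathbb E\psi(\xi)$, where $\eta=0.01(1-2^{-1/2})^2>0$. Hence $2n\,\mathbb Eg(\xi)\le(1+o(1))\Lambda$. Inequality (10) now gives $\pi_W\ge e^{-\Lambda}-o(1)$, which proves Theorem 3. ∎

### 3.5 Symmetric matrices

Let $\mathbb S$ now be the space of real symmetric $n\times n$ matrices, and put $d_j=jn-\binom j2$.

**Theorem 5.** For every basis of $\mathbb S$, a generic $M=UU^T$ of rank $r<n$ is the only solution of (1) with probability at least
$$1-4n\exp\left(-\frac{2(m-d_r)}{c_*n}\right).$$

*Proof.* Write $u\odot x=u\otimes x+x\otimes u$ and $T_j=U_j\odot\mathbb R^n$. Define $k_j$, $C_j$, $p_j$, $\Delta_j$ and $K'$ as before, and take $v_j=u_j$ in (G2). Fix $1\le j<n$ and put $N=n-j$, so that $h_j=d_j-d_{j-1}=N+1$.

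For $X=\sum_{i\le j}u_i\odot x_i$, the class of $x_j$ modulo $U_j$ is a linear function of $X$ with kernel $T_{j-1}+\mathbb R\,u_j\otimes u_j$. Let $B$ be the image of $K\cap T_j$, and let $\beta=\dim B$. If $K+T_{j-1}=\mathbb S$, then $\beta=N$. Otherwise (G2) gives $\beta=\Delta_j$.

Perturbing $u_j$ as in the proof of (6) shows that $(K'+T_j)/T_j$ contains $(\mathbb R^n/U_j)\odot B$. This subspace has codimension $\binom{N-\beta+1}2$ in $\mathbb S/T_j$, which has dimension $\binom{N+1}2$. As in the proof of (3),
$$1-p_j\le\frac{(N-\beta)(N-\beta+1)}{N(N+1)}\le\Big(1-\frac{\Delta_j}{h_j}\Big)^2$$
in both cases. So (4) holds. Since $h_j\le n$, the proof of Lemma 3 applies with $q=e^{\lambda/n}$. For $r\le n-2$ it gives
$$\Pr(k_{r+1}>0)\le\frac{e^\lambda}\lambda\,n\,e^{-\lambda(m-d_r)/n},$$
and $e^\lambda/\lambda<4$. For $r=n-1$ the theorem is vacuous.

Suppose that $k_{r+1}=0$. Any solution $X$ of (1) equals $U'U'^T$ for a complex $n\times r$ matrix $U'$. The argument for Theorem 4(c) gives $x\odot u_{r+1}\in T_{r+1}\cap(T_r+K)=T_r$ for every $x$ in the column space of $X$. Hence $x\in U_r$, and $X-M\in T_r\cap K=0$. ∎

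## 4 Conclusion

A generic low-rank matrix can be identified from random coefficients without any condition on the basis. Over all bases and ranks, the largest cost beyond the parameter count is $(1.2550\ldots+o(1))\,n\log n$, and entry sampling attains it.

Three questions remain. First, for $2\log n<r=O(\log n)$, our comparison with the standard basis needs $m\ge2nr+\frac23n\log n$, and we do not know whether this restriction can be removed. Second, Theorem 3 concerns isolated solutions. Our passage to uniqueness costs one unit of rank, which may be avoidable. Third, it is open for which bases the count in Theorem 1 can be reached in polynomial time.

## Appendix A

**Lemma A.1.** For $0<\kappa\le\lambda$ and $0\le y\le1$,
$$1-(1-y)^2\ge\frac{1-e^{-\kappa y}}{1-e^{-\kappa}}.$$

*Proof.* With $v=1-y$, the claim reads $v^2(e^\kappa-1)\le e^{\kappa v}-1$. The derivative of $(e^x-1)/x^2$ has the sign of $x-2(1-e^{-x})$, which is nonpositive on $(0,\lambda]$. Compare the values at $x=\kappa v$ and $x=\kappa$. ∎

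**Lemma A.2.** Let $I(t,r)=t-r+r\log(r/t)$. For an integer $r$ with $1\le r\le t$,
$$\frac{e^{-I(t,r)}}{et}\le\Pr(\mathrm{Poi}(t)<r)\le e^{-\lambda(t-2r)/2}.$$

*Proof.* For the lower bound, keep only $\Pr(\mathrm{Poi}(t)=r-1)$ and use $r!\le e\sqrt r\,(r/e)^r$. For the upper bound, apply Markov's inequality to $e^{-\lambda\,\mathrm{Poi}(t)}$, whose mean is $e^{-\lambda t/2}$. ∎

**Lemma A.3.** If $1\le r\le m/n=O(\log n)$, then $\pi_E(r,m)\le e^{-\Lambda}+o(1)$.

*Proof.* This is the classical minimum degree computation. Select cells independently with probability $p=(m+n^{3/4})/n^2$. At least $m$ cells are selected with probability $1-o(1)$. Let $Z$ count the lines, meaning rows and columns, with fewer than $r$ selected cells. By Lemma 1(c) and monotonicity, $\pi_E\le\Pr(Z=0)+o(1)$.

For fixed $i$, termwise comparison gives $\Pr(\mathrm{Bin}(n-i,p)<r)=(1+o(1))\Lambda/(2n)$. A fixed number $l$ of lines have at most $l^2$ crossing cells. Ignoring these cells gives an upper bound on the probability that all $l$ lines are counted. Requiring them to be unselected gives a matching lower bound. Hence the $l$-th factorial moment of $Z$ is $(1+o(1))\Lambda^l$.

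Pass to a subsequence on which $\Lambda$ converges in $[0,\infty]$. If the limit is finite, the method of moments gives $\Pr(Z=0)=e^{-\Lambda}+o(1)$. If it is infinite, Chebyshev's inequality gives $\Pr(Z=0)\to0$. ∎
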